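# A Short Proof of Social Welfare Maximization for Federated Learning with Network Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), an additional participant can make the shared model better or worse, which complicates the design of incentives. Li, Luo, Luo and Huang proposed the SEMTS mechanism for this setting, and their main theorem states that it attains the optimal social welfare with a balanced budget. We give a short, self-contained proof that neither classifies the network effects nor locates the optimum. The mechanism never gives a client more than an equal share of the optimal welfare. One convexity inequality shows that it gives every client exactly this share at an efficient state, and both equilibrium and budget balance follow. One sign in the printed mechanism must be corrected, since the theorem is otherwise false. We also show that, apart from one kind of tie, the efficient states are exactly the strong Nash equilibria. Ordinary Nash equilibria can be inefficient, and we give a modified mechanism whose pure equilibria are all efficient.

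## 1 Introduction

Federated learning (FL) lets clients train a common model while keeping their data local. Each participant bears its own training cost, but its data affects everyone who uses the model. When the data are heterogeneous, these *network effects* can change sign as participation grows, and individual decisions need not serve the group.

Li *et al.* [1] addressed this problem with a model trading and sharing (MTS) framework, in which a client may train, buy the trained model, or abstain. Their main result [1, Theorem 3] states that a particular schedule of prices and rewards, the socially efficient model trading and sharing (SEMTS) mechanism, attains the optimal welfare without subsidy. They build up to it through a threshold for beneficial participation, a four-region classification of network effects, and two structural results on efficient states. This raises the following question.

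> **Key Question.** Can the efficiency of SEMTS be proved without finding the efficient states or tracking the signs of the network effects?

It can. With $N$ clients and optimal welfare $W^*$, we show that no payoff ever exceeds $W^*/N$, and that every payoff equals $W^*/N$ at an efficient state. Nobody can then gain by deviating. The payoffs also add up to $W^*$, so the platform's balance is zero.

Our contributions are the following.

- *A Short Proof:* Theorem 1 establishes the result of [1] for any number of client types and every level of heterogeneity. Its only analytic ingredient is Lemma 1, and it uses no result of [1].
- *A Stronger Conclusion:* Efficient states withstand deviations by groups as well as by individuals. Unless training ties with not training, they are the only states that do (Theorem 2).
- *The Scope of the Theorem:* The printed mechanism has a sign error that breaks budget balance (Example 1). Even after correction, SEMTS can have inefficient Nash equilibria (Example 2). A modified schedule makes every pure equilibrium efficient (Proposition 1).

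Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 analyzes the mechanism, Section 5 examines the limits of the result, and Section 6 concludes. The whole proof of the theorem of [1] consists of Section 4.2 and Appendices A and B.

## 2 Related Works

Several studies treat participation in FL as a game. Donahue and Kleinberg in [4] analyzed coalition formation, where the benefit of federating depends on how the data size compares with a ratio of variances. Hu *et al.* in [3] modeled participation as a network effects game and designed payments that move it to a desired equilibrium. Tang and Wong in [5] obtained efficiency and budget balance by treating cross-silo FL as a public goods problem. Hasan in [6] studied budget-feasible coalition formation through potential games.

The closest works are [1], which supplies the model, the mechanism and the theorem, and its extension [2], which adds an accuracy requirement that we do not treat. The quantity $(\epsilon-\sigma^2)^{-1}$, which we use as a change of variable, already appears in the Lagrangian of [2, Proposition 1]. Both papers defer their proofs to online appendices that we have not seen, so our comparison is with the development in their main texts. Relative to that development, we dispense with Theorems 1 and 2, Lemma 1 and Proposition 1 of [1].

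Our tools are classical. That a maximizer of a common payoff is an equilibrium is a basic observation in the theory of potential games [7]. Strong equilibrium is due to Aumann [8], and Bagnoli and Lipman in [9] used an equilibrium refinement to obtain efficient provision of public goods. The convexity of a square divided by a linear function, and the composition rule that we apply to it, are textbook facts [10].

## 3 System Model and Problem Formulation

This section recalls the clients, the framework and the design problem of [1].

### 3.1 Heterogeneous Clients

There are $N$ clients of $I$ types. Type $i$ has $N_i\ge1$ clients, each with data size $D_i$ and participation cost $C_i\ge0$, where $0<D_1\le\dots\le D_I$. A *participation vector* $\mathbf K$ records the number $K_i\in\{0,\dots,N_i\}$ of participants of each type. Write $K=\sum_iK_i$ and $c(\mathbf K)=\sum_iK_iC_i$.

For $\mathbf K\ne\mathbf 0$, the trained model has generalization error
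$$
\epsilon(\mathbf K)=\frac{d\gamma^2}{K^2}\sum_i\frac{K_i}{D_i}+\frac{K-1}{K}\sigma^2. \tag{1}
$$
Here $d$ is the feature dimension, $\gamma^2>0$ the data variance, and $\sigma^2\ge0$ the client variance. Let $\epsilon_{\min}$ be the smallest of these finitely many errors. Heterogeneity is *low* if $\sigma^2\le d\gamma^2/D_I$, and *high* otherwise.

A client who obtains the model has utility $U(\epsilon)$, where $U:[\epsilon_{\min},\infty)\to[0,\infty)$ is continuous and non-increasing. Under low heterogeneity, we assume
$$
(\epsilon-\sigma^2)U''(\epsilon)+2U'(\epsilon)\ge0\qquad\text{for }\epsilon>\epsilon_{\min}. \tag{2}
$$
In [1], this inequality is assumed in both regimes and for every $\epsilon\ne\sigma^2$.

The mechanism also evaluates $U$ when nobody trains, a case that (1) leaves undefined. We set $\epsilon(\mathbf 0)=\infty$ and $U(\infty)=\lim_{\epsilon\to\infty}U(\epsilon)$. This limit is zero for the utility used in the experiments of [1]. We abbreviate $u(\mathbf K)=U(\epsilon(\mathbf K))$.

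### 3.2 The MTS Framework

Each client $n$ chooses a strategy $s_n$: abstain ($A$), join the training ($J$), or buy the model ($B$). The platform sets a price $p$ and rewards $r_i$ as functions of $\mathbf K$, and rewards may be negative. At a profile $\mathbf s$ with participation vector $\mathbf K$, a type-$i$ client receives
$$
\pi_n(\mathbf s)=
\begin{cases}
0,&s_n=A,\\
u(\mathbf K)-C_i+r_i,&s_n=J,\\
u(\mathbf K)-p,&s_n=B.
\end{cases}\tag{3}
$$
If there are $b$ buyers, the platform's balance is $bp-\sum_iK_ir_i$. The social welfare is the total payoff of the clients and the platform:
$$
W(\mathbf s)=\sum_n\pi_n(\mathbf s)+\Big(bp-\sum_iK_ir_i\Big)=(K+b)\,u(\mathbf K)-c(\mathbf K). \tag{4}
$$

### 3.3 Socially Efficient Mechanism Design Problem

**Definition 1 (Efficiency and Equilibrium).** A profile is *efficient* if its welfare equals $W^*=\max_{\mathbf s}W(\mathbf s)$. It is a *Nash equilibrium* if no client strictly gains by deviating alone. It is a *strong Nash equilibrium* if no non-empty group has a joint deviation that strictly benefits all its members.

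All equilibria in this paper are in pure strategies. The socially efficient states of [1] are the counts of participants and buyers, by type, at efficient profiles.

> **Problem 1 (Socially Efficient Mechanism Design [1]).** Choose $p$, the rewards $r_i$, and a profile $\mathbf s$ to maximize $\sum_n\pi_n(\mathbf s)$, subject to $\mathbf s$ being a Nash equilibrium at which the budget is balanced: $bp=\sum_iK_ir_i$.

By (4), the value of this problem is at most $W^*$. Theorem 3 of [1] asserts that SEMTS attains $W^*$.

## 4 Mechanism Analysis with Network Effects

We first state the one property of network effects that we need. We then turn it into a two-sided bound and apply that bound to the mechanism.

### 4.1 Network Effects of Client Participation

Let $\mathbf K^{i-}$ and $\mathbf K^{i+}$ be obtained from $\mathbf K$ by replacing $K_i$ with $0$ and with $N_i$, respectively. With $t_i=K_i/N_i$, we have $\mathbf K=(1-t_i)\mathbf K^{i-}+t_i\mathbf K^{i+}$.

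**Lemma 1.** *Under low heterogeneity, every participation vector $\mathbf K$ and every type $i$ satisfy*
$$
u(\mathbf K)\le(1-t_i)\,u(\mathbf K^{i-})+t_i\,u(\mathbf K^{i+}). \tag{5}
$$

The proof is in Appendix A. Its idea is that $1/(\epsilon-\sigma^2)$ is convex in $\mathbf K$, while (2) says exactly that utility is convex in $1/(\epsilon-\sigma^2)$. Whether one more participant helps or hurts plays no role.

### 4.2 Social Efficiency of the MTS Framework

Define the welfare per client when nobody abstains, and its maximum:
$$
w(\mathbf K)=u(\mathbf K)-\frac{c(\mathbf K)}N,\qquad w^*=\max_{\mathbf K}w(\mathbf K)\ge w(\mathbf 0)\ge0 .
$$
By (4),
$$
W(\mathbf s)=Nw(\mathbf K)-(N-K-b)\,u(\mathbf K)\le Nw(\mathbf K), \tag{6}
$$
with equality if nobody abstains. Hence $W^*=Nw^*$.

The mechanism of [1] uses the auxiliary function
$$
\begin{aligned}
\theta(\mathbf K)&=\frac1I\sum_i\Big[(1-t_i)\,u(\mathbf K^{i-})+t_i\,u(\mathbf K^{i+})\Big]-\frac{c(\mathbf K)}N\\
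&=\frac1I\sum_i\Big[(1-t_i)\,w(\mathbf K^{i-})+t_i\,w(\mathbf K^{i+})\Big],
\end{aligned}\tag{7}
$$
where the two lines agree because $c$ is linear. In [1], the term $t_i\,u(\mathbf K^{i+})$ is printed with a minus sign. The accompanying text describes $\theta$ as giving the clients' average payoff at efficient states, which requires the plus sign used here.

Put $\phi=\theta$ under low heterogeneity and $\phi=w$ under high heterogeneity. Then
$$
\boxed{\,w(\mathbf K)\le\phi(\mathbf K)\le w^*\quad\text{for every }\mathbf K.\,} \tag{8}
$$
This is immediate when $\phi=w$. When $\phi=\theta$, the lower bound follows by averaging (5) over $i$. The upper bound holds because (7) is a weighted average of values of $w$.

### 4.3 The Socially Efficient Mechanism

Write $\phi^+=\max\{\phi,0\}$.

**Mechanism (SEMTS [1], with the sign corrected).** *With all functions evaluated at $\mathbf K$, the price and rewards are*
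$$
p=u-\phi^+,\qquad
r_i=\begin{cases}
C_i-c/N,&\text{if }\phi<0\text{ and }W^*\le0,\\
C_i-u+\phi^+,&\text{otherwise.}
\end{cases}\tag{9}
$$

Taking $\phi=\theta$ gives the low-heterogeneity formulas of [1]. Taking $\phi=w$ gives the high-heterogeneity formulas, since then $\phi<0$ means $u<c/N$, and $u-\phi=c/N$.

**Theorem 1.** *Under SEMTS, no client receives more than $W^*/N$ at any profile, and every client receives exactly $W^*/N$ at every efficient profile. Consequently, every efficient profile is a strong Nash equilibrium and satisfies $bp=\sum_iK_ir_i$. In particular, SEMTS solves Problem 1 with welfare $W^*$.*

The proof is in Appendix B. The two bounds in (8) meet at every maximizer of $w$, so we never need to know where the maximizers are.

The next result is a converse. It goes beyond Problem 1 and is not needed for Theorem 1.

**Theorem 2.** *Suppose that $\mathbf 0$ and a nonzero vector do not both maximize $w$. Then the strong Nash equilibria of SEMTS are exactly the efficient profiles.*

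The proof is in Appendix C. The hypothesis excludes only an exact tie between the best training coalition and no training. It holds, for instance, whenever $U(\infty)=0$ and $W^*>0$.

## 5 Evaluation on Small Instances

This section shows that the qualifications in Section 4 are necessary, and then modifies the mechanism. Every example has $\sigma^2=0$ and $d\gamma^2=1$, and satisfies (2).

### 5.1 Limits of the SEMTS Mechanism

**Example 1 (The Printed Sign).** Take one type with $D_1=C_1=1$ and $U(\epsilon)=2/\epsilon$. Then $u=2K$, and the only efficient profile has all $N$ clients training. The printed sign gives $\theta=-2N-1<0$ there, so $r_1=1-2N$. There are no buyers, and the platform keeps $N(2N-1)$, which is the entire welfare. Thus budget balance fails. With (7), we instead get $\theta=2N-1$ and $r_1=0$.

**Example 2 (An Inefficient Nash Equilibrium).** Take two types with one client each. Let $(D_1,D_2)=(1,3)$, $(C_1,C_2)=(2,20)$ and $U(\epsilon)=4/\epsilon$. Then $\theta=w$, abstaining pays zero, and the payoffs when nobody abstains are:

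| | Client 2 joins | Client 2 buys |
|---|---|---|
| **Client 1 joins** | $1,\ 1$ | $3,\ 3$ |
| **Client 1 buys** | $2,\ 2$ | $0,\ 0$ |

The profile $(B,J)$ is a strict Nash equilibrium with welfare $4$, whereas $W^*=6$. Neither client has a dominant strategy.

The theorem of [1] therefore cannot be read as saying that every Nash equilibrium is efficient. The example also refutes the informal claim, made just before that theorem, that each client makes the efficient choice whatever the others do.

**Example 3 (The Excluded Tie).** Take one type with $N=2$, $D_1=1$, $C_1=4$ and $U(\epsilon)=\epsilon^{-2}$. Then $w=K^2-2K$ is maximized at both $K=0$ and $K=2$, and $\theta\equiv0$. All payoffs vanish, so the inefficient profiles with $K=1$ are also strong Nash equilibria.

### 5.2 Removing Inefficient Equilibria

The guarantees that fail in Example 2 can be recovered within the MTS framework if the platform commits to one optimum. Fix a maximizer $\mathbf K^*$ of $w$. If $w^*>0$, put $\delta=w^*/(N+1)$. If $w^*=0$, choose $\mathbf K^*=\mathbf 0$ and put $\delta=1$. Define
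$$
\psi(\mathbf K)=w^*-\delta\sum_i|K_i-K_i^*|,\qquad p=u-\psi,\qquad r_i=C_i-p. \tag{10}
$$

**Proposition 1.** *Under (10), Nash equilibria exist, and all of them are efficient and budget balanced. Under low heterogeneity, $\mathbf K^*$ can be chosen so that each client has a strategy that is optimal whatever the others do.*

The proof is in Appendix D. As with SEMTS, the budget need not balance at inefficient profiles.

## 6 Conclusion

The efficiency of SEMTS follows from the bound $w\le\phi\le w^*$. At an efficient state, this bound gives every client the largest payoff available anywhere in the game and leaves the platform with a zero balance. The argument relies on all clients sharing one utility function and on the platform knowing their types and costs. Extending it to privately known utilities or costs is a natural next step.

## Appendix

### A Proof of Lemma 1

Put $a_j=d\gamma^2/D_j-\sigma^2$, which is non-negative under low heterogeneity. For $\mathbf K\neq\mathbf 0$, equation (1) reads
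$$
\epsilon(\mathbf K)-\sigma^2=\frac{\sum_ja_jK_j}{K^2}.
$$
Let $Q=1/(\epsilon_{\min}-\sigma^2)\in(0,\infty]$, and define $V(x)=U(\sigma^2+1/x)$ for $0<x<Q$. The function $V$ is non-decreasing. It is also convex, because (2) gives, at $\epsilon=\sigma^2+1/x$,
$$
V''(x)=x^{-3}\big[(\epsilon-\sigma^2)U''(\epsilon)+2U'(\epsilon)\big]\ge0 .
$$

If $Q=\infty$, then $V$ is convex, non-decreasing and bounded above by $U(\epsilon_{\min})$ on a half-line, so it is constant. By continuity $u$ is constant, and (5) holds.

Otherwise every $a_j$ is positive, since a lone type-$j$ participant has error $\sigma^2+a_j$. Extend $V$ continuously to $[0,Q]$ and put
$$
q(\mathbf K)=\max_{y\in\mathbb R}\Big(2yK-y^2\sum_ja_jK_j\Big).
$$
Then $q(\mathbf 0)=0$, and $q(\mathbf K)=K^2/\sum_ja_jK_j$ for $\mathbf K\ne\mathbf 0$. So every participation vector satisfies $q(\mathbf K)\in[0,Q]$ and $u(\mathbf K)=V(q(\mathbf K))$. As a maximum of linear functions of $\mathbf K$, the function $q$ is convex. Since $V$ is non-decreasing and convex,
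$$
u(\mathbf K)\le V\big((1-t_i)\,q(\mathbf K^{i-})+t_i\,q(\mathbf K^{i+})\big)\le(1-t_i)\,u(\mathbf K^{i-})+t_i\,u(\mathbf K^{i+}).\qquad\blacksquare
$$

### B Proof of Theorem 1

Substitute (9) into (3). An abstainer receives $0$, and a buyer receives $\phi^+$. A participant receives $w$ if $\phi<0$ and $W^*\le0$, and $\phi^+$ otherwise. By (8) and $w^*\ge0$, each of these payoffs is at most $w^*=W^*/N$.

Now let $\mathbf s$ be efficient. Then $w(\mathbf K)=w^*$, and (6) holds with equality. By (8), $\phi(\mathbf K)=w^*\ge0$, so every participant and buyer receives $w^*$. If someone abstains, equality in (6) forces $u(\mathbf K)=0$. Then $0\le w^*=w(\mathbf K)\le0$, so abstainers also receive $w^*$.

Every client thus has the largest payoff possible at any profile, and no individual or joint deviation benefits anyone. The payoffs sum to $Nw^*=W(\mathbf s)$, so the platform's balance in (4) is zero. $\blacksquare$

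### C Proof of Theorem 2

We first show that $\phi(\mathbf K)=w^*$ implies $w(\mathbf K)=w^*$. Only the case $\phi=\theta$ needs an argument. If $\theta(\mathbf K)=w^*$, every vector with positive weight in (7) maximizes $w$. If some $K_i\in\{0,N_i\}$, then $\mathbf K$ itself has positive weight, and we are done.

Otherwise $0<t_i<1$ for all $i$, so both $\mathbf K^{1+}\ne\mathbf 0$ and $\mathbf K^{1-}$ are maximizers. By (8), $\theta(\mathbf K^{1-})=w^*$. Repeating the argument, we can set the remaining coordinates to zero one at a time, obtaining a maximizer at each step. Hence $\mathbf 0$ is also a maximizer, contrary to the hypothesis.

By Theorem 1, it remains to show that a strong Nash equilibrium $\mathbf s$ is efficient. Let $\mathbf K$ be its participation vector.

- *Case $w^*>0$.* If $\phi(\mathbf K)<w^*$, all clients receive less than $w^*$, and all gain by moving together to an efficient profile. So $\phi(\mathbf K)=w^*$, and hence $w(\mathbf K)=w^*$. Nobody abstains, because buying pays $w^*>0$. By (6), $\mathbf s$ is efficient.
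- *Case $w^*=0$.* Here $\mathbf 0$ maximizes $w$, so it is the only maximizer. If $\mathbf K\ne\mathbf 0$, the first step and (8) give $w(\mathbf K)\le\phi(\mathbf K)<0$. A participant then receives $w(\mathbf K)<0$ and gains by abstaining. So $\mathbf K=\mathbf 0$ and $W(\mathbf s)=0=W^*$. $\blacksquare$

### D Proof of Proposition 1

Under (10), every participant and buyer receives $\psi(\mathbf K)\le w^*$.

Suppose $w^*>0$. Then $\psi>0$ everywhere, so buying strictly beats abstaining. If nobody abstains and $K_i\ne K_i^*$, some type-$i$ client gains $\delta$ by switching between $J$ and $B$. Every equilibrium therefore has $\mathbf K=\mathbf K^*$ and no abstainers.

Suppose $w^*=0$. Then any participant receives $-K<0$, so every equilibrium has $\mathbf K=\mathbf 0$.

In both cases, the profiles just described are efficient and pay every client the maximum $w^*$. They are therefore equilibria, and they balance the budget by (4).

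Finally, assume low heterogeneity. If $w^*=0$, abstaining is always optimal. If $w^*>0$, Lemma 1 and the linearity of $c$ show that whenever $\mathbf K$ maximizes $w$, so does $\mathbf K^{i-}$ or $\mathbf K^{i+}$. Applying this to each coordinate in turn gives a maximizer with $K_i^*\in\{0,N_i\}$ for all $i$. Whatever the others do, joining then beats buying by $\delta$ for a type with $K_i^*=N_i$, and buying beats joining by $\delta$ for a type with $K_i^*=0$. Both choices beat abstaining. $\blacksquare$
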